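# Fixed-Depth Robust PCA: Reaching the Noise Floor at a Cost Independent of Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees for iterative and deep-unfolded robust principal component analysis (RPCA) require more layers as the desired accuracy increases. We show that this growth is unnecessary. Suppose that an $n\times n$ matrix of rank $r$ and incoherence $\mu$ is corrupted by an arbitrary noise matrix $N$ and by adversarial outliers in an $O(1/\mu r)$ fraction of each row and column. We give a deterministic algorithm that recovers it with Frobenius error at most $14\|N\|_F$, in a number of arithmetic operations bounded by a polynomial in $n$ alone. The noise level is unknown to the algorithm and may be zero, in which case recovery is exact. The outlier tolerance and the error are optimal up to constants. A randomized version uses an initialization followed by $\lceil\log_2 n\rceil+10$ identical layers, at a total cost of $O(n^2r\log^2 n)+n\,\mathrm{poly}(\mu r\log n)$. Neither cost depends on the signal-to-noise ratio, the condition number or the outlier magnitudes.

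## 1 Introduction

RPCA separates a low-rank matrix from sparse gross errors. We study the model

$$Y=X_\star+S_\star+N\in\mathbb R^{n\times n},\tag{1}$$

where $X_\star$ is $\mu$-incoherent of rank $r$, at most a fraction $\alpha$ of each row and column of $S_\star$ is nonzero, and $N$ is arbitrary.

For $N=0$, Cai, Liu and Yin [1] introduced Learned Robust PCA (LRPCA). Each of its layers applies soft-thresholding and a scaled gradient step, with a trained threshold and step size. They proved linear convergence for $\alpha\lesssim1/(\mu r^{3/2}\kappa)$, where $\kappa$ is the condition number, using thresholds computed from $X_\star$. They also raised a structural difficulty: a finite unfolded network is built for one accuracy. Their remedy was a recurrent tail that can run indefinitely.

Other linearly convergent solvers share this difficulty. Outliers and singular values can occupy any number of orders of magnitude between the signal and the noise. A solver that descends through them at a fixed rate needs about $\log(\|X_\star\|_F/\|N\|_F)$ steps.

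This leads to the question: *Can one computation of fixed length, given no information about scale, reach the noise floor on every input?* Precisely, we want

$$\|\widehat X-X_\star\|_F\le C\|N\|_F\qquad\text{for every }N.\tag{2}$$

Guarantee (2) includes exact recovery at $N=0$, but it demands more. Exact rank tests fail under arbitrarily small noise, and an unknown noise level leaves no tolerance to put in their place. We answer the question affirmatively at the optimal order of outlier tolerance.

**Related work.** Convex relaxation [2, 3] recovers $X_\star$ for $\alpha\lesssim1/\mu r$ [4, 5], and its behavior under noise is studied in [4, 6, 7]. These results concern the minimizer of a semidefinite program, which solvers approximate to a chosen accuracy $\varepsilon$. At the same tolerance, AltProj [8] costs $O(n^2r^2\log(1/\varepsilon))$, and PG-RMC [9] costs $\widetilde O(\mu^2r^3n\log^2(1/\varepsilon))$. The bounds for factored gradient methods [10, 11] and Robust CUR [12] also contain $\log(1/\varepsilon)$. More recent papers study optimality conditions and alternating minimization for nonconvex formulations [13, 14].

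Finite algorithms are known in other regimes. R2PCA [15] searches generic data for outlier-free $(r+1)\times(r+1)$ blocks. With randomly placed outliers and $\alpha\asymp1/r$, the proportion of such blocks is exponentially small in $r$. Hardt and Moitra [16] treat entire outlying columns, and their stable variant assumes a gap between determinants at a known threshold. We know of no published polynomial-time algorithm that achieves (2) for $\alpha\asymp1/\mu r$ at a cost independent of the numerical values in $Y$.

Several ideas below have earlier sources:

- Charging progress to discrete events instead of digits comes from linear programming [17, 18]. It also appears in the analysis of hard thresholding pursuit [19].
- Our sparsification step is a variant of the one in [10].
- Predicting an entry from a known block, and controlling coefficients by maximal volume, are standard in cross approximation and matrix completion [20, 21].
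- Estimating eigenvalues to locate a scaling parameter in strongly polynomial time appears in [22].
- One of our initializations follows the pattern of [12], which cleans sampled rows and columns and then joins them.

**Contribution.**

1. We prove (2) with $C=14$ for $\alpha\le1/(4800\mu r)$, by a deterministic algorithm using $\mathrm{poly}(n)$ operations (Theorem 1). It does not need the rank, and it has no thresholds or step sizes to learn.
2. At the same order of tolerance, we show that $\lceil\log_2n\rceil+10$ layers suffice for all noise levels, after an initialization on small submatrices (Theorem 2(a)).
3. At the price of a factor $\log_2(2r)$ in the tolerance, the initialization can be an entrywise median of regularized CUR approximations of the uncleaned data (Theorem 2(b)). This supplies a guarantee for a CUR-type initialization under outliers, a gap noted in [1].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathrm{Id}$ for the identity, and $A[I,J]$ for a submatrix. For $\Omega\subseteq[n]^2$, the matrix $A_\Omega$ agrees with $A$ on $\Omega$ and is zero elsewhere. A set of positions is *$s$-sparse* if it has at most $s$ elements in each row and column. A matrix is $s$-sparse if its support is. We put $\nu=\|N\|_F$, and $\widetilde O$ hides powers of $\log n$. An *operation* is an exact real addition, subtraction, multiplication, division, square root or comparison. Randomized algorithms may also draw Bernoulli and Gaussian variables.

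## 2 Proposed method

The method takes two parameters, $b=n/(\mu r)$ and $d=\lfloor\alpha n\rfloor$. We assume $d\ge1$, since otherwise $S_\star=0$. It alternates between a *layer* $\mathcal L$, which halves the error until the noise floor is reached, and a *refilling* step, which skips any range of magnitudes containing no outlier and no singular value.

> **Algorithm 1** (Precision-independent RPCA)
>
> **Input:** $Y$, $b$, $d$.
>
> 1. Set $\gamma=16n^{3/2}4^n$, $\Lambda=\gamma^{2n^2}$, $L=\lceil\log_2(8n\gamma\Lambda)\rceil$ and $M=Y$.
> 2. Repeat $n(d+1)+1$ times:
>    - $M\leftarrow\mathrm{Refill}(M,\mathrm{supp}(Y-M))$;
>    - apply $M\leftarrow\mathcal L(M)$ a total of $L$ times.
>
> **Output:** $\widehat X=M$ and $\widehat S=Y-M$.

Both steps are built from norm-constrained regression. The routine $\mathrm{Fit}(A,v,\rho)$ returns a vector $y$ with

$$\|y\|\le2\rho,\qquad \|v-Ay\|\le2\min_{\|z\|\le\rho}\|v-Az\|.\tag{3}$$

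Lemma 7 implements it in a number of operations that depends only on the dimensions. Given a block $A$, an additional row $u^\top$ and an additional column $v$, we predict the corner entry by

$$\mathrm{cross}(A,u,v,\rho)=x^\top Ay,\qquad x=\mathrm{Fit}(A^\top,u,\rho),\quad y=\mathrm{Fit}(A,v,\rho).\tag{4}$$

**Updating $X$.** Incoherence implies that every row of $X_\star$ is a combination of the rows of $X_\star$ with coefficient norm at most $b^{-1/2}$. The same holds for columns. We use this property in place of a rank constraint:

$$[\mathcal C(M)]_{ij}=\mathrm{cross}(M,M^\top e_i,Me_j,b^{-1/2}).\tag{5}$$

The whole matrix $\mathcal C(M)$ requires $2n$ calls to Fit.

**Updating $S$.** The operator $\mathcal T$ scans the entries of a matrix in order of decreasing magnitude. It keeps an entry if its row and its column each contain fewer than $2d$ entries kept so far, and sets it to zero otherwise. One layer is

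$$\mathcal L(M)=Y-\mathcal T\big(Y-\mathcal C(M)\big).\tag{6}$$

**Refilling.** $\mathrm{Refill}(M,\Omega)$ treats a $2d$-sparse set $\Omega$ as missing and recomputes its entries one at a time. It first forms the matrix $B$ with columns $\mathrm{Fit}(M,Me_j,b^{-1/2})$, and the analogous matrix for $M^\top$. These two matrices stay fixed. While $\Omega\ne\emptyset$, it makes the following pass.

1. Let $P$ and $Q$ be the sets of rows and columns that meet $\Omega$. Assume $|Q|\le|P|$; otherwise perform this pass on the transposes.
2. Run $t=|Q|-\lfloor16|Q|/b\rfloor$ steps of Gaussian elimination with complete pivoting on $\mathrm{Id}-B[Q,Q]^\top$. Let $J$ be $[n]$ with the $t$ pivot columns removed. Let $I$ be the set of rows with no element of $\Omega$ in the columns $J$.
3. For each $(i,j)\in\Omega$ with $i\in I$, put $I_j=\{l\in I:(l,j)\notin\Omega\}$ and compute $x=\mathrm{Fit}(M[I_j,J]^\top,M[i,J]^\top,2\sqrt n)$.
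4. Take the pair $(i,j)$ whose fit has the smallest residual. Overwrite $M_{ij}$ with $x^\top M[I_j,j]$ and remove $(i,j)$ from $\Omega$.

**Computational complexity.** Algorithm 1 uses $O(n^9\log n)$ operations (Appendix B). The scalable versions in Section 3 either apply it only to submatrices of order $O(\mu r\log n)$ or avoid it.

**Limitations.** We count exact real operations and do not analyze intermediate bit lengths or rounding. The constants and the degree of the polynomial are large, and we make no claim about empirical speed. An upper estimate of $\mu r$ is required. Bound (2) is optimal for worst-case noise, but smaller errors are possible for independent random noise [7].

### 2.1 Theoretical results

**Assumption 1 (incoherence).** $X_\star$ has rank $r\ge1$ and compact SVD $U\Sigma V^\top$. Every row of $U$ and of $V$ has squared norm at most $\mu r/n=1/b$.

**Assumption 2 (sparsity).** $S_\star$ is $d$-sparse, where $d=\lfloor\alpha n\rfloor$.

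Nothing is assumed about $\Sigma$, the values of $S_\star$, or $N$.

**Theorem 1 (Recovery to the noise floor).** *Suppose that Assumptions 1 and 2 hold with $b\ge4800d$, as is the case when $\alpha\le1/(4800\mu r)$. For every $N$, Algorithm 1 stops after $O(n^9\log n)$ operations, $\widehat S$ is $2d$-sparse, and*

$$\|\widehat X-X_\star\|_F\le14\|N\|_F,\qquad\|\widehat S-S_\star\|_F\le15\|N\|_F.$$

*Proof.* See Appendix A.1. ∎

The algorithm is deterministic, so the theorem applies to all decompositions of $Y$ at once. For every $Y$ and every $X_\star$ satisfying Assumption 1,

$$\|\widehat X-X_\star\|_F\le14\min_{S\ d\text{-sparse}}\|Y-X_\star-S\|_F .$$

Truncating $\widehat X$ to rank $r$ at most doubles its error.

Both the error and the tolerance are optimal up to constants.

1. An incoherent matrix $Y$ can be written as $(1\pm\epsilon)Y\mp\epsilon Y$. Any estimate has error at least $\|N\|_F=\epsilon\|Y\|_F$ for one of the two signs.
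2. For an integer $b$, let $Y$ be block diagonal with $r$ all-ones blocks of order $b$, padded with zeros. It satisfies Assumption 1 and is $b$-sparse. When $\alpha\ge1/\mu r$, the decompositions $Y+0$ and $2Y-Y$ are both admissible.

**Technical innovation.** Refilling can amplify noise by a factor $\Lambda=2^{O(n^3)}$. In exchange, its error depends only on the noise, the undetected outliers and the unresolved singular values. These may be far smaller than the current error. Polynomially many layers remove the factor $\Lambda$, so each round either reaches the noise floor or resolves a new outlier or singular value.

The main difficulty is to find an entry that can safely be refilled without knowing the singular spaces or the noise level. Step 2 makes a small observed residual certify a small prediction error. A counting argument then shows that some entry has a small residual.

## 3 Unfolding to logarithmic depth

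Each layer halves the error. It is therefore enough to find an initial estimate within $\mathrm{poly}(n)\cdot\nu$ of $X_\star$. In this section $r$ is known.

**Compression.** To make a layer cheap, we first reduce the rank of its input. $\mathrm{Compress}(M)$ draws $O(\log n)$ standard Gaussian matrices $G$ with $2r+3$ columns. It projects $M$ onto the column space of each $MG$ and returns the projection closest to $M$ in Frobenius norm.

**Initialization (a): cleaned cross.** Put $q=C_1(\log n)/b$, where $C_1$ is a large absolute constant. If $q\ge1$, then $n=O(\mu r\log n)$, and we let $M_0$ be the output of Algorithm 1.

Otherwise, include each index in a set $\Gamma$ independently with probability $q$. For every $i\in[n]$, run Algorithm 1 on $Y[\Gamma\cup\{i\},\Gamma\cup\{i\}]$ with parameters $b'=qb/2$ and $d'=\lfloor b'/4800\rfloor$. Read off estimates $\hat u_i$ of $X_\star[i,\Gamma]^\top$ and $\hat v_i$ of $X_\star[\Gamma,i]$. Let $A$ be the compressed estimate of $X_\star[\Gamma,\Gamma]$ from any one run. Set

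$$[M_0]_{ij}=\mathrm{cross}(A,\hat u_i,\hat v_j,1).$$

**Initialization (b): median of crosses.** Put $q=80\log_2(2r)/b$. Draw independent sets $I,J\subseteq[n]$, each containing every index independently with probability $q$. For all $i,j$, compute

$$\mathrm{cross}\big(Y[I,J],\,Y[i,J]^\top,\,Y[I,j],\,1\big).\tag{7}$$

Let $M_0$ be the entrywise median over $O(\log n)$ independent trials.

The block $Y[I,J]$ may contain many outliers, and none is identified or removed. It suffices that its clean rows and columns *could* explain the new row and column. All accurate explanations with short coefficient vectors then predict nearly the same corner entry.

> **Algorithm 2** (Fixed-depth RPCA)
>
> 1. Compute $M_0$ by initialization (a) or (b).
> 2. With $K=\lceil\log_2n\rceil+10$, set $M_{k+1}=\mathcal L(\mathrm{Compress}(M_k))$ for $0\le k<K$.
>
> **Output:** $\widehat X=M_K$ and $\widehat S=Y-M_K$.

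**Theorem 2 (One depth for every accuracy).** *Suppose that Assumptions 1 and 2 hold, and fix any $N$. In either of the following cases, with probability at least $1-1/n$, Algorithm 2 has the stated cost and satisfies $\|\widehat X-X_\star\|_F\le7\|N\|_F$.*

*(a) $\alpha\le1/(10^5\mu r)$, with initialization (a). The cost is $O(n^2r\log^2n)+n\,\mathrm{poly}(\mu r\log n)$.*

*(b) $\alpha\le1/(10^5\mu r\log_2(2r))$, with initialization (b). The cost is $\widetilde O(n^2\mu r+n\mu^3r^3)$.*

*Proof.* See Appendix A.1. ∎

A single LRPCA layer costs $\Theta(n^2r)$. When $\mu r$ is at most a sufficiently small power of $n$, Theorem 2(a) therefore reaches any noise floor, including zero, for the price of $O(\log^2n)$ such layers.

## 4 Conclusion and future work

At the optimal order of outlier tolerance, RPCA can be solved to within a constant factor of the noise by a computation whose length is fixed in advance. Unbounded unfolding is not needed for unbounded accuracy.

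Two questions remain open. One is whether an initialization as cheap as (b) can reach the tolerance of (a). The other is whether a fixed-depth method can also attain the optimal statistical rate under independent noise.

## A Proofs

Throughout, Assumptions 1 and 2 hold and $b\ge4800d$. The numbers $\gamma,\Lambda,L$ are those of Algorithm 1. We write $u_i^\top$ for the $i$-th row of $U$, and put $P_U=UU^\top$ and $P_V=VV^\top$.

### A.1 Proofs of Theorems 1 and 2

The main results follow from three statements, proved in Sections A.3–A.5.

**Theorem 3 (Contraction of a layer).** *For every $M\in\mathbb R^{n\times n}$,*

$$\|\mathcal L(M)-X_\star\|_F\le20\sqrt{3d/b}\;\|M-X_\star\|_F+3\nu .$$

**Theorem 4 (Accuracy of refilling).** *Let $\Omega$ be $2d$-sparse and let $\delta=\|M-X_\star\|_F$. Split the SVD of $X_\star$ as $X_1+X_2$, where $X_1$ contains the singular values greater than $\gamma\delta$. Then*

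$$\|\mathrm{Refill}(M,\Omega)-X_\star\|_F\le\Lambda\big(\|(M-X_\star)_{\Omega^c}\|_F+\|X_2\|_F\big).$$

**Theorem 5 (Guaranteed initialization).** *In either case of Theorem 2, with probability at least $1-1/(2n)$, all sampled index sets have size $O(\mu r\log n)$ and every entry of $M_0-X_\star$ has magnitude at most $546\nu$.*

*Proof of Theorem 1.* Call $0$, the numbers $|[S_\star]_{ij}|$ and the singular values of $X_\star$ the *levels*. At most $nd+r\le n(d+1)$ levels are nonzero. For $\delta\ge0$, let $\lambda(\delta)$ be the largest level not exceeding $\gamma\delta$.

Consider a round that starts with error $\delta=\|M-X_\star\|_F$, and put $\lambda=\lambda(\delta)$. The set $\Omega=\mathrm{supp}(Y-M)$ is empty in the first round and is $2d$-sparse in later rounds by (6). Outside $\Omega$, we have $M-X_\star=S_\star+N$.

If $\delta\ge\nu$, every entry of $S_\star$ outside $\Omega$ has magnitude at most $\delta+\nu\le\gamma\delta$, and hence at most $\lambda$. This gives

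$$\|(M-X_\star)_{\Omega^c}\|_F\le n\lambda+\nu .$$

If $\delta<\nu$, the same inequality is immediate. Also $\|X_2\|_F\le n\lambda$. By Theorem 4, the error after refilling is at most $\Lambda(2n\lambda+\nu)$.

The contraction factor in Theorem 3 is at most $1/2$. The error $\delta'$ at the end of the round therefore satisfies

$$\delta'\le2^{-L}\Lambda(2n\lambda+\nu)+6\nu\le\frac{\lambda(\delta)}{4\gamma}+7\nu.\tag{8}$$

In particular, $\delta'\le\delta/4+7\nu$. Once the error is at most $14\nu$, it remains so at the end of every later round.

If $\delta'>14\nu$, then (8) gives $\gamma\delta'<\lambda(\delta)/2$, so $\lambda(\delta')<\lambda(\delta)$. This can occur in at most $n(d+1)$ consecutive rounds. The final error is thus at most $14\nu$.

The bound on $\widehat S$ follows from $\widehat S-S_\star=N+X_\star-\widehat X$. The operation count is in Appendix B. ∎

*Proof of Theorem 2.* We use [23, Theorem 10.5]. Let $k,p\ge2$, with $k+p$ at most the order of $M$, and let $G$ be standard Gaussian with $k+p$ columns. The expected Frobenius error of projecting $M$ onto the column space of $MG$ is at most $(1+k/(p-1))^{1/2}$ times the best rank-$k$ error.

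Take $k=r+1$ and $p=r+2$, and let $X$ have rank $r$. By Markov's inequality, one projection is within $2\|M-X\|_F$ of $M$ with probability at least $1-1/\sqrt2$. With $O(\log n)$ repetitions,

$$\|\mathrm{Compress}(M)-X\|_F\le3\|M-X\|_F\tag{9}$$

holds with probability at least $1-n^{-3}$.

With probability at least $1-1/n$, the conclusion of Theorem 5 holds and (9) holds in every layer. Since $60\sqrt{3/10^5}<1/2$, Theorem 3 then gives

$$\|M_{k+1}-X_\star\|_F\le\tfrac12\|M_k-X_\star\|_F+3\nu .$$

Hence $\|M_K-X_\star\|_F\le2^{-K}\cdot546\,n\nu+6\nu\le7\nu$. The costs are computed in Appendix B. ∎

### A.2 Auxiliary lemmata

**Lemma 6 (Complete pivoting).** *Let $A$ be square of order at most $m$, and let $p_1,p_2,\dots$ be its nonzero pivots under Gaussian elimination with complete pivoting.*

*(i) Every nonzero singular value of $A$ is within a factor $4^m$ of some $|p_k|$.*

*(ii) For $t\le\mathrm{rank}\,A$, the first $t$ pivot columns of $A$ form a matrix with least singular value at least $\sigma_t(A)/(m4^m)$.*

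*Proof.* After permutations, $A=T_1\,\mathrm{diag}(p_1,p_2,\dots,0,\dots,0)\,T_2$, where $T_1$ and $T_2$ are unit lower and upper triangular with entries of magnitude at most one. Such matrices and their inverses have absolute row and column sums at most $2^m$, and hence spectral norms at most $2^m$. This proves (i).

The number $|p_k|$ is the largest magnitude of an entry of $A$ minus a matrix of rank $k-1$. Thus $|p_k|\ge\sigma_k(A)/m$. Applying the triangular bounds to the leading $t\times t$ block proves (ii). ∎

**Lemma 7 (Finite regression).** *If $A$ has at most $m\ge2$ rows and columns, a vector satisfying (3) can be computed in $O(m^3\log m)$ operations.*

*Proof.* If $Ay=v$ is solvable and its minimum-norm solution has norm at most $2\rho$, return that solution. Otherwise put $G=AA^\top$ and, for $t>0$,

$$\ell(t)=v^\top(G+t\,\mathrm{Id})^{-1}v=\min_y\Big(\|y\|^2+\frac{\|v-Ay\|^2}{t}\Big).$$

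The minimizer is $y(t)=A^\top(G+t\,\mathrm{Id})^{-1}v$. The function $\ell$ decreases strictly and continuously to zero, from a possibly infinite limit greater than $4\rho^2$. Thus $\ell(t_*)=2\rho^2$ for a unique $t_*>0$.

Let $e$ be the minimum in (3). Then $2\rho^2\le\rho^2+e^2/t_*$, so $t_*\le e^2/\rho^2$. For $t\in[t_*/2,t_*]$, we have $\ell(t)\le2\ell(t_*)=4\rho^2$. Consequently $\|y(t)\|\le2\rho$ and $\|v-Ay(t)\|^2\le4\rho^2t\le4e^2$.

It remains to find such a $t$. The number $t_*$ is an eigenvalue of the symmetric matrix $vv^\top/(2\rho^2)-G$, with eigenvector $(G+t_*\mathrm{Id})^{-1}v$. Let $p_k$ be the pivots of this matrix. By Lemma 6(i), one of the $O(m^2)$ numbers $2^s|p_k|$, with $s$ an integer and $|s|\le2m$, lies in $[t_*/2,t_*]$. Sort these numbers and use binary search to find the largest with $\ell(t)\ge2\rho^2$. This takes $O(\log m)$ linear solves. ∎

**Lemma 8 (Short explanations agree).** *If $\|x_*\|,\|y_*\|\le\rho$, then*

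$$|\mathrm{cross}(A,u,v,\rho)-x_*^\top Ay_*|\le6\rho\|u-A^\top x_*\|+3\rho\|v-Ay_*\|.$$

*Proof.* With $x,y$ as in (4), the difference is $(x-x_*)^\top Ay+x_*^\top A(y-y_*)$. By (3) and the triangle inequality,

$$\|A^\top(x-x_*)\|\le3\|u-A^\top x_*\|,\qquad\|A(y-y_*)\|\le3\|v-Ay_*\|.$$

Now use $\|y\|\le2\rho$ and $\|x_*\|\le\rho$. ∎

**Lemma 9 (Sparsification).** *For every $W$ there is a $3d$-sparse set $\Theta$ such that $\|\mathcal T(S_\star+W)-S_\star\|_F\le2\|W_\Theta\|_F$.*

*Proof.* Let $\Omega$ be the set of kept positions, let $\Delta=\mathrm{supp}(S_\star)\setminus\Omega$, and put $\Theta=\Omega\cup\Delta$.

Assign each position of $\Delta$ to its row or column, choosing one that already held $2d$ kept positions when it was scanned. Each such line receives at most $d$ assignments. It also has at least $d$ kept positions outside $\mathrm{supp}(S_\star)$, all scanned before the assigned positions. Within each line, match the assigned positions injectively to these kept positions.

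A kept position belongs to two lines, so it is used at most twice. Therefore $\|(S_\star+W)_\Delta\|_F^2\le2\|W_\Omega\|_F^2$, and

$$\begin{aligned}\|\mathcal T(S_\star+W)-S_\star\|_F^2&=\|W_\Omega\|_F^2+\|(S_\star)_\Delta\|_F^2\\&\le\|W_\Omega\|_F^2+\big(\sqrt2\|W_\Omega\|_F+\|W_\Delta\|_F\big)^2\le4\|W_\Theta\|_F^2 .\end{aligned}$$

The last step is the Cauchy–Schwarz inequality. ∎

### A.3 Proof of contraction

*Proof of Theorem 3.* Put $E=M-X_\star$ and $Z=\mathcal C(M)$. Apply Lemma 8 with $x_*=P_Ue_i$ and $y_*=P_Ve_j$, whose norms are at most $b^{-1/2}$. The two residuals are $E^\top(\mathrm{Id}-P_U)e_i$ and $E(\mathrm{Id}-P_V)e_j$. Moreover,

$$x_*^\top My_*=[X_\star]_{ij}+e_i^\top P_UE\,y_* .$$

It follows that

$$\sqrt b\,|[Z-X_\star]_{ij}|\le6\|e_i^\top(\mathrm{Id}-P_U)E\|+3\|E(\mathrm{Id}-P_V)e_j\|+\|e_i^\top P_UE\|.$$

Each norm on the right depends on only one index, and its squares sum over that index to at most $\|E\|_F^2$. For any $3d$-sparse $\Theta$, the triangle inequality gives

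$$\|(Z-X_\star)_\Theta\|_F\le10\sqrt{3d/b}\;\|E\|_F .$$

Apply Lemma 9 with $W=N+X_\star-Z$ to obtain

$$\|\mathcal T(Y-Z)-S_\star\|_F\le2\nu+20\sqrt{3d/b}\;\|E\|_F .$$

Since $\mathcal L(M)-X_\star=N+S_\star-\mathcal T(Y-Z)$, the theorem follows. ∎

### A.4 Proof of the refilling bound

*Proof of Theorem 4.* We first record a property of the fixed matrix $\Pi=\mathrm{Id}-B$. The columns of $B$ have norm at most $2/\sqrt b$, so $\|\Pi\|\le2\sqrt n$. Comparing the $j$-th fit with $P_Ve_j$ gives $\|M\Pi\|_F\le2\delta$ for the input matrix $M$. Hence $\|X_\star\Pi\|\le4\sqrt n\,\delta$.

Any $w$ in the row space of $X_1$ can be written as $X_\star^\top h$ with $\gamma\delta\|h\|\le\|w\|$. Thus

$$\|\Pi^\top w\|\le\frac{4\sqrt n}{\gamma}\|w\|.\tag{10}$$

The transposed statement holds as well.

Now consider one pass, with $|Q|\le|P|$. For the current $M$ and $\Omega$, put $\eta=\|(M-X_1)_{\Omega^c}\|_F$. We show that the new entry is within $15\gamma\sqrt n\,\eta$ of the corresponding entry of $X_1$.

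**The columns $J$ control the row space.** We have $\|B[Q,Q]\|_F^2\le4|Q|/b$, so at most $16|Q|/b$ singular values of $B[Q,Q]$ exceed $1/2$. Therefore $\sigma_t(\mathrm{Id}-B[Q,Q]^\top)\ge1/2$, and the $t$ pivots in step 2 exist. By Lemma 6(ii), every $z$ supported on $J^c$ satisfies $\|z\|\le2n4^n\|\Pi^\top z\|$.

Let $w$ lie in the row space of $X_1$, and let $w_J$ be its part supported on $J$. Taking $z=w-w_J$ and using (10),

$$\|w-w_J\|\le2n4^n\Big(\frac{4\sqrt n}{\gamma}\|w\|+2\sqrt n\|w_J\|\Big)=\frac12\|w\|+\frac\gamma4\|w_J\|.$$

Consequently,

$$\|w\|\le(2+\gamma/2)\|w_J\|\le\gamma\|w_J\|.\tag{11}$$

**Some candidate has a small residual.** At most $16|Q|/b$ columns of $J$ meet $\Omega$, each in at most $2d$ rows. Hence

$$|P\cap I|\ge|P|-32d|Q|/b\ge|P|/2 .$$

Let $F\subseteq\mathbb R^r$ be spanned by the eigenvectors of $\sum_{l\in P}u_lu_l^\top$ with eigenvalues greater than $1/2$. This matrix has trace at most $|P|/b$, so $\dim F\le2|P|/b$. The space $F^\perp$ is invariant under $\sum_{l\notin P}u_lu_l^\top$, whose eigenvalues there are at least $1/2$. Every $g\in F^\perp$ can therefore be written as

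$$g=\sum_{l\notin P}z_lu_l,\qquad\|z\|\le\sqrt2\|g\|.\tag{12}$$

Let $\bar u_l$ be the projection of $u_l$ onto $F$. Successively remove $2d$ disjoint sets from $P\cap I$. Each set indexes a basis of maximal volume for the span of the vectors $\bar u_l$ still present, and is empty if that span is zero. At most $4d|P|/b<|P|/2$ indices are removed, so some $i\in P\cap I$ remains. By Cramer's rule, $\bar u_i$ is a combination of each of the $2d$ bases with coefficients in $[-1,1]$.

Choose $j$ with $(i,j)\in\Omega$. Column $j$ has at most $2d-1$ other missing entries, so one of the bases is indexed by a subset of $I_j$. Let $c\in\mathbb R^n$ hold the coefficients of $\bar u_i$ in that basis. Then $g=U^\top(e_i-c)$ belongs to $F^\perp$ and has norm at most $\sqrt n$.

Take $z$ from (12) and put $x_*=c+z$. All rows outside $P$ belong to $I_j$, so $x_*$ is supported on $I_j$. It satisfies $\|x_*\|^2\le3n$ and $U^\top(e_i-x_*)=0$. In particular, $(e_i-x_*)^\top X_1=0$.

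The block $I\times J$ is disjoint from $\Omega$. The residual of $x_*$ in step 3 is therefore at most $\|e_i-x_*\|\eta\le3\sqrt n\,\eta$. By (3), the fit computed for this pair has residual at most $6\sqrt n\,\eta$.

**A small residual gives an accurate entry.** Now let $(i,j)$ and $x$ be the pair and vector selected in step 4, with $x$ extended by zeros. The residual is at most $6\sqrt n\,\eta$, and $\|x\|\le4\sqrt n$. The vector $w=X_1^\top(e_i-x)$ lies in the row space of $X_1$, and

$$\|w_J\|\le6\sqrt n\,\eta+\|e_i-x\|\eta\le11\sqrt n\,\eta .$$

The set $I_j\times\{j\}$ is also disjoint from $\Omega$. Using (11),

$$|x^\top M[I_j,j]-[X_1]_{ij}|\le|w_j|+4\sqrt n\,\eta\le15\gamma\sqrt n\,\eta .$$

**Accumulated error.** Each pass multiplies $\eta$ by at most $16\gamma\sqrt n\le\gamma^2/2$, and there are at most $n^2$ passes. The initial value of $\eta$ is at most $\eta_0=\|(M-X_\star)_{\Omega^c}\|_F+\|X_2\|_F$. The final distance to $X_\star$ is thus at most $(\gamma^2/2)^{n^2}\eta_0+\|X_2\|_F\le\Lambda\eta_0$. ∎

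### A.5 Proof of guaranteed initialization

We use the matrix Chernoff bounds [24, Theorem 1.1] in the following form. Let $H$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $R$. If $m_-\mathrm{Id}\preceq\mathbb EH\preceq m_+\mathrm{Id}$ and $\tau\ge e\,m_+$, then

$$\Pr\{\lambda_{\min}(H)\le m_-/2\}\le re^{-m_-/(8R)},\qquad\Pr\{\lambda_{\max}(H)\ge\tau\}\le r(e\,m_+/\tau)^{\tau/R}.\tag{13}$$

We also use a simple consequence of Assumption 1. If $\sum_{l\in I}u_lu_l^\top\succeq\theta\,\mathrm{Id}$ with $\theta>0$, then for every $i$ there is an $x_*$ supported on $I$ with

$$x_*^\top X_\star=e_i^\top X_\star,\qquad\|x_*\|^2=u_i^\top\Big(\sum_{l\in I}u_lu_l^\top\Big)^{-1}u_i\le\frac1{\theta b}.\tag{14}$$

It is the minimum-norm solution of $U^\top x=u_i$ on $I$. The same holds for columns.

*Proof of Theorem 5.*

**Case (a).** If $q\ge1$, apply Theorem 1. Otherwise $qb=C_1\log n$. For large $C_1$, (13) and the scalar Chernoff bound show that the following hold together with probability at least $1-n^{-2}$:

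- $|\Gamma|\le2qn=O(\mu r\log n)$;
- the Gram matrices of $U[\Gamma,:]$ and $V[\Gamma,:]$ are at least $(q/2)\mathrm{Id}$;
- every row and column of $S_\star$ has at most $2qb/10^5\le d'-1$ nonzeros with index in $\Gamma$.

Each $X_\star[\Gamma\cup\{i\},\Gamma\cup\{i\}]$ then has rank $r$. The squared row norms of its singular vector matrices are quadratic forms of the kind in (14), so they are at most $2/(qb)=1/b'$. The corresponding submatrix of $S_\star$ is $d'$-sparse, and Theorem 1 applies.

Thus every $\hat u_i$ and $\hat v_j$ has error at most $14\nu$. By (9), $A$ has error at most $42\nu$, except with probability $n^{-3}$.

Take $x_*,y_*$ from (14), supported on $\Gamma$ and of norm at most one. Both residuals in Lemma 8 are at most $56\nu$, and $x_*^\top Ay_*$ is within $42\nu$ of $[X_\star]_{ij}$. The entrywise error is at most $9\cdot56\nu+42\nu=546\nu$.

**Case (b).** Here $qd\le80/10^5$ and $b/d\ge10^5\log_2(2r)$. Fix $(i,j)$ and consider one trial.

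Let $D$ be the set of rows with an outlier in the columns $J$. For each column $k$, put $H_k=\sum_{l:[S_\star]_{lk}\ne0}u_lu_l^\top$. Then

$$\|H_k\|\le d/b,\qquad\sum_{k=1}^nH_k\preceq d\,\mathrm{Id},\qquad\sum_{l\in D}u_lu_l^\top\preceq\sum_{k\in J}H_k .$$

By (13), the last sum has norm below $1/2$, except with probability

$$r(2eqd)^{b/(2d)}\le r2^{-b/(2d)}\le1/32 .$$

Condition on such a $J$, so that $\sum_{l\notin D}u_lu_l^\top\succeq\frac12\mathrm{Id}$. Since $I$ is independent of $J$, (13) gives

$$\sum_{l\in I\setminus D}u_lu_l^\top\succeq\frac q4\,\mathrm{Id},$$

except with probability $re^{-qb/16}\le1/32$. The symmetric statement holds for the columns of $J$ with no outlier in the rows $I$. Finally, $S_\star[i,J]=0$ and $S_\star[I,j]=0$, except with probability $2qd\le1/16$. All these events hold together with probability at least $3/4$.

On their intersection, take $x_*$ from (14) supported on $I\setminus D$, and take $y_*$ symmetrically. Their squared norms are at most $4/(qb)\le1$. Viewing them as vectors on $I$ and $J$, we have $x_*^\top S_\star[I,J]=0$ and $S_\star[I,J]y_*=0$.

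Both residuals in Lemma 8 therefore involve only $N$, and each is at most $2\nu$. Likewise, $x_*^\top Y[I,J]y_*$ is within $\nu$ of $[X_\star]_{ij}$. So (7) is within $19\nu$ of $[X_\star]_{ij}$.

By Hoeffding's inequality, more than half of $T$ trials have this accuracy, except with probability $e^{-T/8}$. The median then has it too. Take $T=O(\log n)$ and a union bound over the $n^2$ entries. The bounds on $|I|$ and $|J|$ follow from the scalar Chernoff bound. ∎

## B Complexity

**Algorithm 1.**

1. A layer makes $2n$ calls to Fit, forms two matrix products and sorts $n^2$ numbers. It costs $O(n^4\log n)$.
2. Each round has $L=O(n^3)$ layers, which cost $O(n^7\log n)$ together.
3. Refilling makes at most $n^2$ passes with at most $n^2$ fits each, and also costs $O(n^7\log n)$.
4. There are $O(n^2)$ rounds, for a total of $O(n^9\log n)$.

**Algorithm 2.** Let $m=O(\mu r\log n)$ bound the sample sizes.

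1. Compression costs $O(n^2r\log n)$. It yields a factorization $Q_1AQ_2^\top$, where $Q_1,Q_2$ have orthonormal columns and $A$ has order $O(r)$.
2. For column $j$ of this matrix, the vector $Q_2\,\mathrm{Fit}(A,AQ_2^\top e_j,b^{-1/2})$ satisfies (3), which is the only property of Fit used in the proofs. Rows are treated in the same way. All fits in a layer cost $O(nr^3\log(2r))$.
3. Assembling (5) and applying $\mathcal T$ cost $O(n^2r+n^2\log n)$. The $K$ layers therefore cost $O((n^2r+nr^3)\log^2n)$.
4. Initialization (a) costs $O(nm^9\log m)$ for the small problems and fits. Assembling $M_0$ from its factors of rank $O(r)$ costs $O(n^2r)$.
5. Each of the $O(\log n)$ trials of initialization (b) costs $O(nm^3\log m+n^2m)$.

Adding these terms gives the bounds in Theorem 2.
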